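# Compressed sensing with nonlinear invertible generative priors: sharp rates via the Jacobian spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows and other invertible generators are effective priors for compressed sensing, although their latent dimension equals the signal dimension. A standard explanation is that the singular values of their Jacobians decay, but this explanation has been proved only for linear generators. We settle the nonlinear case. Consider invertible generators on $\mathbb R^n$ whose Jacobian singular values are bounded by $s_1\ge\dots\ge s_n>0$. For $m\lesssim n/\log n$ Gaussian measurements with noise level $\tau\ge0$, we show that the optimal mean squared error, in the worst case over these generators, is

$$\min_{0\le k\le m}\Big\{\frac1k\Big(\sum_{j\le k}s_j\Big)^2+\sum_{j>k}s_j^2+k\tau^2\Big\}$$

up to universal constants, with the first term omitted for $k=0$. The upper bound holds in every dimension, needs the spectral condition only on average, and assumes nothing about singular vectors or second derivatives. We prove it for one draw from a tuning-free generalized posterior in latent space, which is also stable under Wasserstein error in the prior. The first term is absent from the linear theory. We show that a single coupling layer already makes it unavoidable.

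## 1 Introduction

Generative models supply priors that allow a signal to be recovered from few linear measurements (Bora et al., 2017). Many current generators, including normalizing flows and the flow maps of diffusion models, are invertible. Their range is the whole signal space, so they impose no low-dimensional constraint. Nevertheless, they recover images accurately from heavily undersampled data (Asim et al., 2020; Jalal et al., 2021).

To state the problem, let $\gamma$ be the standard Gaussian measure, $Z\sim\gamma$ a latent variable, and $G:\mathbb R^d\to\mathbb R^n$ a generator. The signal $X=G(Z)$ is observed through

$$y=AX+\tau\xi,\qquad A_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1/m),\qquad \xi\sim\mathcal N(0,I_m),\tag{1}$$

where $X$, $A$ and $\xi$ are independent. The smallest achievable error is the Bayes risk

$$\mathcal R(G)=\mathbb E\big|X-\mathbb E[X\mid A,y]\big|^2 .$$

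An exact posterior sample has error $2\mathcal R(G)$.

One line of work controls recovery through the latent dimension. For an $L$-Lipschitz generator on a ball of radius $r$, order $d\log(Lr/\delta)$ measurements give accuracy $\delta$ (Bora et al., 2017). This is optimal in the worst case (Kamath et al., 2020; Liu and Scarlett, 2020), but it says nothing when $d=n$.

A second line treats the prior as an arbitrary distribution. Jalal et al. (2021) show that posterior sampling succeeds once $m$ exceeds a multiple of the logarithm of an approximate covering number. Their theorem applies to invertible generators, but it leaves the covering number to be determined.

The remaining question is which property of an invertible generator makes recovery possible. Asim et al. (2020) observed that the Jacobian singular values of trained flows decay, and proposed this as the explanation. They proved it for a *linear* generator with singular values $s_j$: for $\tau=0$ and $4\le m<n$,

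$$\sum_{j>m}s_j^2\le\mathcal R(G)\le m\sum_{j>m-2}s_j^2.\tag{2}$$

To our knowledge, no counterpart is known for nonlinear generators. The difficulty is that singular vectors rotate with $z$. Every Jacobian can have rank one while $\mathbb E[\nabla G^\top\nabla G]$ has a flat spectrum, so no fixed subspace captures the prior. Covering the latent space by regions on which $G$ is nearly linear costs a factor exponential in $d$.

Here we determine, up to constants, what the pointwise Jacobian spectrum implies about recovery.

**Contributions.** We bound the recovery error of every locally Lipschitz generator by its Jacobian singular values, with no dependence on $d$ or $n$ (Corollary 3.6). The estimator needs neither the spectrum nor the noise level, and the true signal law may differ from the generated one. We prove a matching lower bound for every spectrum and noise level, using invertible generators in any dimension $n\gtrsim m\log m$ (Theorem 3.7 and Corollary 3.8). For $s_j=j^{-\alpha}$ with $1/2<\alpha<1$, the lower bound in (2) is thus the correct rate for nonlinear generators as well. For $\alpha>1$, the worst-case noiseless rate is $1/m$, however large $\alpha$ is. These guarantees are statistical, and we make no claim about running time.

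### Other related work

**Jacobians and dimension reduction.** Zahm et al. (2020) approximate a map by a function of a few fixed linear coordinates. Their error is controlled by the eigenvalues of the averaged matrix $\mathbb E[\nabla G^\top\nabla G]$, whereas we take singular values before averaging. Isoperimetric and Poincaré inequalities have also been used to show that generators of multimodal or heavy-tailed laws must have large gradients (Salmona et al., 2022; Tam et al., 2026). For partitions of Gaussian space, the relation between cell masses and total boundary is the multi-bubble theorem of Milman and Neeman (2022).

**Generalized posteriors.** Latent-space posterior sampling for flows appears in Jalal et al. (2021). Their guarantee under prior mismatch takes the noise level to be at least of the order of the mismatch, a condition that our estimator avoids. Our analysis follows the principle that a tempered posterior is controlled by prior mass alone (Zhang, 2006; Bhattacharya et al., 2019).

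**Singular maps.** Kaufman (1979) constructed a map of a cube onto a square whose derivative has rank at most one. Our lower bound uses a quantitative Gaussian version of this phenomenon.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive universal constants that may change between lines. The singular values of a matrix $J$ are $\sigma_1(J)\ge\sigma_2(J)\ge\cdots$, padded with zeros. Its nuclear and Frobenius norms are $\|J\|_*$ and $\|J\|_F$. The letter $N$ denotes an independent standard Gaussian vector.

### 2.1 Gaussian inequalities and Gaussian channels

We use three standard inequalities (Bakry et al., 2014):

- The Poincaré inequality is $\mathbb E|F(Z)-\mathbb EF(Z)|^2\le\mathbb E\|\nabla F(Z)\|_F^2$.
- The logarithmic Sobolev inequality is $\mathrm{KL}(P\|\gamma)\le\frac12\int|\nabla\log\frac{dP}{d\gamma}|^2dP$.
- Talagrand's inequality implies

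$$|\operatorname{mean}(P)-a|^2\le2\sigma^2\,\mathrm{KL}\big(P\,\|\,\mathcal N(a,\sigma^2I)\big).\tag{3}$$

For square-integrable $W$, put $\iota(\lambda)=I(W;\sqrt\lambda W+N)$. Its derivative is half the minimum mean squared error, which is nonincreasing in $\lambda$ (Guo et al., 2005). Hence

$$\mathbb E\big|W-\mathbb E[W\mid W+N]\big|^2\le2\iota(1)\le\mathbb E|W-\mathbb EW|^2,\qquad \iota(\lambda)\le\lambda\,\iota(1)\quad(\lambda\ge1).\tag{4}$$

### 2.2 The Ornstein–Uhlenbeck path

Let $U$ have a smooth positive density $f$ relative to $\gamma$, with $f$ and $\nabla\log f$ of at most exponential growth. For $0<t<1$, let $U_t=tU+\sqrt{1-t^2}\,\Xi$, where $\Xi$ is an independent standard Gaussian vector. Write $P_t=f_t\gamma$ for its law, and set

$$v_t=t^{-1}\nabla\log f_t,\qquad g(t)=\mathbb E|v_t(U_t)|^2,\qquad H(t)=\mathrm{KL}(P_t\|\gamma).$$

Differentiating $f_t(u)=\mathbb Ef(tu+\sqrt{1-t^2}\,\Xi)$, either through $f$ or through the Gaussian kernel, gives

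$$v_t(U_t)=\mathbb E[\nabla\log f(U)\mid U_t]=\frac{\mathbb E[U\mid U_t]-tU_t}{1-t^2}.\tag{5}$$

For $u<u'$, the variables can be coupled as a Markov chain $U\to U_{u'}\to U_u$. By Jensen's inequality, the second moment of each coordinate of $v_t(U_t)$ is therefore nondecreasing in $t$.

The de Bruijn identity and the Wasserstein speed bound state that

$$H(u')-H(u)=\int_u^{u'}t\,g(t)\,dt,\qquad W_2(P_u,P_{u'})\le\int_u^{u'}\sqrt{g(t)}\,dt.\tag{6}$$

For an optimal coupling $(V,V')$ of $P_u$ and $P_{u'}$, displacement convexity of $\mathrm{KL}(\cdot\|\gamma)$ gives

$$H(u')-H(u)\le u'\,\mathbb E\langle v_{u'}(V'),V'-V\rangle-\tfrac12\mathbb E|V'-V|^2.\tag{7}$$

For (6) and (7), see Otto and Villani (2000) and Ambrosio et al. (2008, Chapters 8–10).

## 3 Recovery via the Jacobian spectrum

### 3.1 Prior mass of a nonlinear generator

**Assumption 3.1 (Generator regularity).** The map $G:\mathbb R^d\to\mathbb R^n$ is locally Lipschitz, and $\mathbb E\|\nabla G(Z)\|_F^2<\infty$.

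Invertibility is not needed for the upper bounds. By the Poincaré inequality, $\mu=G_\#\gamma$ has a finite second moment.

For a nonincreasing nonnegative sequence $s$ and an integer $k\ge1$, define

$$K_k(s)^2=\frac1k\Big(\sum_{j\le k}s_j\Big)^2+\sum_{j>k}s_j^2,\qquad K_0(s)^2=K_1(s)^2=\sum_js_j^2.$$

For a matrix, $K_k(J)$ is this quantity applied to its singular values.

**Remark 3.2.** The Cauchy–Schwarz inequality gives $K_{k+1}\le K_k$. Also $K_0^2\le kK_k^2$ for $k\ge1$. Up to normalization and constants, $K_k$ is the interpolation functional between $\ell^1$ and $\ell^2$ (Holmstedt, 1970).

We measure the local spread of the prior by

$$r_k(x)=\min\{r\ge0:\ \mu(\bar B(x,r))\ge e^{-k}\},$$

a pseudo-distance considered by Chazal et al. (2011). Inclusion of balls shows that $r_k$ is 1-Lipschitz. To control it, we use the following auxiliary estimate, in which large singular values enter only linearly.

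**Proposition 3.3.** Let $\omega(s)=\min\{s,s^2\}$ and $C_0=48000$. Under Assumption 3.1,

$$I\big(Z;G(Z)+N\big)\le C_0\,\mathbb E\sum_j\omega\big(\sigma_j(\nabla G(Z))\big).$$

Appendices A.1 and A.2 contain the proof. It approximates the posterior drift of the latent variable by a Lipschitz field. Gaussian integration by parts then pairs $\nabla G$ with a matrix of bounded operator norm, so the singular vectors play no role.

**Theorem 3.4.** Under Assumption 3.1, for every integer $k\ge1$,

$$\mathbb E\,r_k(G(Z))^2\le C\,\mathbb E\,K_k(\nabla G(Z))^2.$$

See Appendix A.3 for the proof. For $k=1$, the right side is that of the Poincaré inequality. For larger $k$, the theorem shows how far the spread of the prior shrinks when one may pass to a region of mass $e^{-k}$.

### 3.2 Latent posterior sampling and its recovery error

Given $(A,y)$, draw $\hat Z$ from

$$\nu^y(dz)\propto|AG(z)-y|^{-m/10}\,\gamma(dz),\tag{8}$$

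and output $\hat X=G(\hat Z)$. The weight is a tempered Gaussian likelihood whose variance has been maximized out.

**Theorem 3.5.** Suppose that Assumption 3.1 holds, $m\ge40$ and $\tau>0$. Fix any $x\in\mathbb R^n$ and let $y=Ax+\tau\xi$. Then (8) is almost surely well defined, and

$$\mathbb E|\hat X-x|^2\le C\min_{1\le k\le m}\{r_k(x)^2+k\tau^2\}.$$

See Appendix A.4 for the proof. Now let the signal have an arbitrary law $\pi_0$. Coupling $\pi_0$ optimally with $\mu$, and using the Lipschitz property of $r_k$ together with Theorem 3.4, gives the following.

**Corollary 3.6 (Recovery with a learned generator).** Under the hypotheses of Theorem 3.5, let $X\sim\pi_0$ in (1). Then

$$\mathbb E|\hat X-X|^2\le C\min_{1\le k\le m}\Big\{\mathbb E\,K_k(\nabla G(Z))^2+k\tau^2\Big\}+C\,W_2^2(\pi_0,G_\#\gamma).$$

If $\tau=0$, the decoder may add arbitrarily weak Gaussian noise to $y$ before using (8).

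### 3.3 A matching lower bound for invertible generators

For $s_1\ge\dots\ge s_n>0$, let $\mathcal G_n(s)$ be the class of bi-Lipschitz bijections $G:\mathbb R^n\to\mathbb R^n$ such that $\sigma_j(\nabla G(z))\le s_j$ for all $j$ and almost every $z$. Put

$$\mathcal M=\sup_{G\in\mathcal G_n(s)}\mathcal R(G),\qquad \mathcal E=\min_{0\le k\le m}\{K_k(s)^2+k\tau^2\}.$$

**Theorem 3.7.** There is a universal constant $C_1$ such that $\mathcal M\ge c\,\mathcal E$ for all $m\ge1$, $n\ge C_1m\log(2m)$, $\tau\ge0$ and $s$.

Appendices A.5 and A.6 contain the proof. The hard generators are a diagonal linear map and a rescaled additive coupling layer (Dinh et al., 2014). Together with the upper bound, this gives our main result.

**Corollary 3.8 (Sharp recovery rate).** Under the hypotheses of Theorem 3.7,

$$c\,\mathcal E\le\sup_{G\in\mathcal G_n(s)}\mathcal R(G)\le C\,\mathcal E.$$

The upper bound holds for every $n$.

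*Proof.* Only the upper bound remains. The Poincaré inequality gives $\mathcal R(G)\le K_0(s)^2$. This covers $k=0$ and, by Remark 3.2, all $m<40$. In the other cases, apply Corollary 3.6 with $\pi_0=\mu$. When $\tau=0$, let the added noise tend to zero. ∎

**Remark 3.9.** If invertibility is dropped, the bound $cK_m(s)^2$ also holds for spectra with zero entries, and for any $m$ adaptively chosen noiseless linear measurements. The end of Appendix A.6 gives the details.

## 4 Examples

### 4.1 Decaying spectra

Let $s_j=j^{-\alpha}$, $m\ge2$ and $0\le\tau\le1/2$. Corollary 3.8 gives the following rates, with constants depending on $\alpha$.

| Decay | Worst-case risk $\mathcal M$ |
|---|---|
| $1/2<\alpha<1$ | $m^{1-2\alpha}+\tau^{2-1/\alpha}$ |
| $\alpha=1$ | $(\log m)^2/m+\tau\log(1/\tau)$ |
| $\alpha>1$ | $1/m+\tau$ |

In the first regime, the noiseless rate equals the linear lower bound in (2), so nonlinearity costs only a constant. For $s_j=2^{-j}$, by contrast, (2) makes the noiseless error of a linear generator exponentially small in $m$. A nonlinear generator obeying the same spectral bound can have error of order $1/m$.

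### 4.2 Jacobians of low rank

Let $G$ be $L$-Lipschitz with Jacobian rank at most $q$, in arbitrary dimensions. For $m\ge q$ and $\tau=0$, our upper bound and Remark 3.9 show that the worst-case risk is of order $L^2q^2/m$. Accuracy $\delta\le L$ therefore requires order $L^2q^2/\delta^2$ measurements. Low Jacobian rank thus gives a dimension-free guarantee. The cost is polynomial in $1/\delta$, whereas a latent space of dimension $q$ gives a logarithmic cost.

## 5 Conclusion

We have determined, up to universal constants, the worst-case compressed sensing error of invertible generators with a prescribed bound on the Jacobian spectrum. Spectral decay guarantees recovery in any dimension, and nonlinearity contributes the term $k^{-1}(\sum_{j\le k}s_j)^2$. Our constants are large and have not been optimized. Posterior sampling can be cryptographically hard (Gupta et al., 2024), and it remains open which generators allow these rates to be reached in polynomial time.

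### AI use statement

The arguments and text of this paper were produced by an AI system. The proofs have not been machine-checked.

## A Proofs

### A.1 Lipschitz approximation of the velocity

The velocity at the midpoint of a Wasserstein geodesic is Lipschitz, by the parametrization of Minty (1962). We need a stable version of this fact, which we obtain with the remainder inequality of Carlier (2023).

**Lemma A.1.** In the setting of Section 2.2, let $0<a<b<1$ with $b\le2a$. Put $h=(b-a)/2$, $t=a+h$ and $\Delta=g(b)-g(a)$. There is a $(1/h)$-Lipschitz field $\psi$ such that

$$\int|v_t-\psi|^2\,dP_t\le32\Delta.$$

*Proof.*

*Optimal displacements:* Take $a\le u<u'\le b$ and an optimal coupling $(V,V')$ of $P_u$ and $P_{u'}$. Write $w=(V'-V)/(u'-u)$ and $v=v_{u'}(V')$. By (6) and the monotonicity of $g$,

$$\mathbb E|w|^2\le g(b),\qquad H(u')-H(u)\ge\tfrac12(u'^2-u^2)g(a).$$

Insert the second bound into (7) and divide by $(u'-u)/2$:

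$$(u+u')g(a)\le2u'\mathbb E\langle v,w\rangle-(u'-u)\mathbb E|w|^2=u'g(u')+u\,\mathbb E|w|^2-u'\mathbb E|v-w|^2.$$

Since $g(u')\le g(b)$, it follows that

$$u'\mathbb E|v-w|^2+u\big(g(b)-\mathbb E|w|^2\big)\le(u+u')\Delta.$$

Both terms on the left are nonnegative, and $u<u'\le2u$. Hence

$$\mathbb E|v-w|^2\le2\Delta,\qquad g(b)-3\Delta\le\mathbb E|w|^2\le g(b).\tag{9}$$

*Gluing two couplings:* Choose $(V_a,V_t,V_b)$ with marginals $P_a,P_t,P_b$ so that both consecutive pairs are optimal. Define

$$w_1=\frac{V_t-V_a}h,\qquad w_2=\frac{V_b-V_t}h,\qquad \bar w=\frac{w_1+w_2}2,\qquad e=\frac{w_2-w_1}2.$$

The midpoint $M=(V_a+V_b)/2$ satisfies $M=V_t+he=V_a+h\bar w$. Applying (9) to the three pairs of times gives

$$\mathbb E|\bar w|^2+\mathbb E|e|^2\le g(b),\qquad W_2^2(P_a,P_b)\ge4h^2\big(g(b)-3\Delta\big).$$

Let $(\phi,\phi^*)$ be an optimal pair of conjugate convex potentials for $P_a$ and $P_b$ (Villani, 2003, Chapter 2). Kantorovich duality yields

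$$\begin{aligned}\mathbb E\big[\phi(V_a)+\phi^*(V_b)-\langle V_a,V_b\rangle\big]&=\tfrac12\big(\mathbb E|V_b-V_a|^2-W_2^2(P_a,P_b)\big)\\&\le2h^2\big(3\Delta-\mathbb E|e|^2\big).\end{aligned}\tag{10}$$

*The Lipschitz field:* Given $x$ and $x'$, let $x_0=\operatorname{prox}_\phi(x+x')$, so that $x+x'-x_0\in\partial\phi(x_0)$. Then

$$\phi(x)\ge\phi(x_0)+\langle x+x'-x_0,x-x_0\rangle,\qquad \phi^*(x')\ge\langle x',x_0\rangle-\phi(x_0).$$

Adding these gives Carlier's inequality, $\phi(x)+\phi^*(x')-\langle x,x'\rangle\ge|x-x_0|^2$.

Set $\psi(x)=\big(x-\operatorname{prox}_\phi(2x)\big)/h$. This field is $(1/h)$-Lipschitz because $\mathrm{id}-2\operatorname{prox}_\phi$ is nonexpansive. We have $V_a-\operatorname{prox}_\phi(V_a+V_b)=h(\psi(M)-\bar w)$, so (10) implies

$$\mathbb E|\psi(M)-\bar w|^2+2\,\mathbb E|e|^2\le6\Delta.$$

Moreover, $|\psi(V_t)-w_1|\le|\psi(M)-\bar w|+2|e|$. The Cauchy–Schwarz inequality gives $\mathbb E|\psi(V_t)-w_1|^2\le18\Delta$. By (9), $\mathbb E|v_t(V_t)-w_1|^2\le2\Delta$. The lemma follows because $(\sqrt2+\sqrt{18})^2=32$. ∎

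### A.2 Proof of Proposition 3.3

Write $\mathcal I(G)=I(Z;G(Z)+N)$ and $\mathcal H(G)=\mathbb E\sum_j\omega(\sigma_j(\nabla G(Z)))$.

*Reduction to smooth maps:* We have $|\omega(s)-\omega(s')|\le|s^2-s'^2|$, and the vector of singular values is 1-Lipschitz for the Frobenius norm. Thus $\mathcal H$ is continuous on $W^{1,2}(\gamma)$. Mutual information is lower semicontinuous under weak convergence of the joint law. By density, we may assume that $G$ is smooth and bounded, with bounded derivatives.

*A joint path for observation and latent variable:* Put $X=G(Z)$, $J=\nabla G(Z)$, $\rho=3/5$ and $\alpha=5/3$. Apply Section 2.2 to $U=(\alpha X+N,Z)$. Its density and score are

$$f(y,z)=\exp\Big(\alpha\langle y,G(z)\rangle-\tfrac{\alpha^2}2|G(z)|^2\Big),\qquad \nabla\log f(U)=(\alpha X,\ \alpha J^\top N).$$

Write $U_t=(Y_t,Z_t)$. Then $Y_t-t\alpha X$ is standard Gaussian and independent of $(Z,Z_t)$. In particular, $Y_\rho$ is an observation of $X$ in standard Gaussian noise.

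A superscript $z$ denotes the last $d$ coordinates. With $q(t)=\mathbb E|v_t^z(U_t)|^2$, identity (5) gives

$$g(t)=\alpha^2\,\mathbb E\big|\mathbb E[X\mid U_t]\big|^2+q(t),$$

and both terms are nondecreasing.

Given $Z_t$, the law of $Z$ is $\mathcal N(tZ_t,(1-t^2)I)$. For $t\ge\rho$, we apply (5), then (3), then the Markov property $Z_t\to Z\to Y_t$ together with (4):

$$q(t)=\frac{\mathbb E\big|\mathbb E[Z\mid U_t]-tZ_t\big|^2}{(1-t^2)^2}\le\frac{2\,I(Z;Y_t\mid Z_t)}{1-t^2}\le\frac{2t^2\alpha^2}{1-t^2}\,\mathcal I(G).$$

Using (4) once more,

$$g(\tfrac45)-g(\tfrac35)\le\alpha^2\,\mathbb E\big|X-\mathbb E[X\mid Y_\rho]\big|^2+q(\tfrac45)\le\Big(\frac{50}9+\frac{800}{81}\Big)\mathcal I(G)\le16\,\mathcal I(G).$$

*Choosing a time:* We average over the noise level, as in El Alaoui and Montanari (2022). Divide $[3/5,4/5]$ into 1000 equal intervals. On one of them, $g$ increases by at most $0.016\,\mathcal I(G)$. At its midpoint $t$, Lemma A.1 provides a $10^4$-Lipschitz field $\psi$ with

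$$\mathbb E|v_t(U_t)-\psi(U_t)|^2\le0.512\,\mathcal I(G).$$

*Integration by parts:* Split $J=J_1+J_2$ by its singular value decomposition, with $J_1$ carrying the singular values above 1. Then $\mathcal H(G)=\mathbb E\|J_1\|_*+\mathbb E\|J_2\|_F^2$. All fields below are evaluated at $U_t$. By (5),

$$\mathbb E\langle v_t^z,\psi^z\rangle=\alpha\,\mathbb E\langle J_1^\top N,\psi^z\rangle+\alpha\,\mathbb E\langle J_2^\top N,\psi^z\rangle.$$

Conditionally on $(Z,\Xi)$, the matrix $J_1$ is fixed, and $N$ enters $U_t$ only through the summand $tN$ of $Y_t$. Gaussian integration by parts gives

$$\mathbb E\langle J_1^\top N,\psi^z\rangle=t\,\mathbb E\operatorname{tr}(J_1\nabla_y\psi^z)\le10^4\,t\,\mathbb E\|J_1\|_*.$$

For the other term, $2\alpha\,\mathbb E\langle J_2^\top N,\psi^z\rangle\le\alpha^2\mathbb E\|J_2\|_F^2+\mathbb E|\psi^z|^2$. Since $\alpha t\le4/3$,

$$q(t)=\mathbb E|v_t^z-\psi^z|^2+2\,\mathbb E\langle v_t^z,\psi^z\rangle-\mathbb E|\psi^z|^2\le0.512\,\mathcal I(G)+\tfrac83\cdot10^4\,\mathcal H(G).$$

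The variable $Z_\rho$ has law $\gamma$. Given $Y_\rho=y$, its density relative to $\gamma$ is proportional to $f_\rho(y,\cdot)$. The logarithmic Sobolev inequality and $q(\rho)\le q(t)$ therefore give

$$I(Y_\rho;Z_\rho)\le\frac{\rho^2}2q(\rho)\le0.1\,\mathcal I(G)+4800\,\mathcal H(G).\tag{11}$$

*Iteration:* Let $G_\zeta(z)=G(\frac35\zeta+\frac45z)$ with $\zeta\sim\gamma$. The chain rule for mutual information gives

$$\mathcal I(G)=I(Y_\rho;Z_\rho)+\mathbb E\,\mathcal I(G_\zeta).$$

Also $\mathbb E\,\mathcal H(G_\zeta)\le0.8\,\mathcal H(G)$, since $\omega(0.8s)\le0.8\,\omega(s)$. Repeat the substitution $i$ times with independent copies of $\zeta$, and let $a_i$ be the expected value of $\mathcal I$ for the resulting map. By (11),

$$0.9\,a_i\le4800\cdot0.8^i\,\mathcal H(G)+a_{i+1}.$$

By (4) and the Poincaré inequality, $a_i\le\frac12\,0.64^i\,\mathbb E\|J\|_F^2$. Hence $a_i/0.9^i\to0$, and

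$$a_0\le4800\,\mathcal H(G)\sum_{i\ge0}\frac{0.8^i}{0.9^{i+1}}=48000\,\mathcal H(G).\qquad∎$$

### A.3 Proof of Theorem 3.4

*From information to mass:* Let $W'$ be an independent copy of $W$, and let $\mathbb E'$ average over $W'$. We use the bound of Haussler and Opper (1997):

$$-\mathbb E\log\mathbb E'e^{-|W-W'|^2/8}\le I(W;W+N).\tag{12}$$

To verify it, apply the Donsker–Varadhan inequality to the law of $W$ given $W+N=y$, with test function $-|y-w|^2/4$. Averaging over $y$ gives

$$I(W;W+N)\ge-\mathbb E\log\mathbb E'\exp\Big(\frac{|N|^2-|N+W-W'|^2}4\Big).$$

Jensen's inequality moves the average over $N$ inside the logarithm, which yields (12).

*Isolating one scale:* We adapt the dyadic truncation method of Maz'ya (2011). Write $X=G(Z)$, $r=r_k(X)$ and $K=K_k(\nabla G(Z))$, and fix $R>0$.

Let $\Phi:\mathbb R^n\to\ell^2$ be a feature map with $\langle\Phi(x),\Phi(x')\rangle=e^{-|x-x'|^2/2}$. It has unit norm and is 1-Lipschitz. Let $\chi:\mathbb R\to[0,1]$ be 2-Lipschitz, equal to 1 on $[1,2]$, and zero outside $(1/2,4)$. Define

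$$\Theta(x)=4\sqrt k\;\chi\big(r_k(x)/R\big)\,\Phi(x/R).$$

This map is $\Lambda$-Lipschitz, with $\Lambda=12\sqrt k/R$.

Let $\Theta_M$ consist of its first $M$ coordinates. Almost everywhere, $|\nabla(\Theta_M\circ G)u|\le\Lambda|\nabla G\,u|$ for all $u$. The min–max principle gives $\sigma_j(\nabla(\Theta_M\circ G))\le\Lambda\sigma_j(\nabla G)$. Outside the event $E_R=\{R/2<r<4R\}$, the composition vanishes, so its gradient is zero almost everywhere there. Finally,

$$\sum_j\omega\big(\Lambda\sigma_j(\nabla G)\big)\le\Lambda\sqrt k\,K+\Lambda^2K^2=k\Big(\frac{12K}R+\frac{144K^2}{R^2}\Big).$$

Apply Proposition 3.3 and (12) to $\Theta_M\circ G$. Letting $M\to\infty$, monotone convergence gives

$$-\mathbb E\log\mathbb E'e^{-|\Theta(X)-\Theta(X')|^2/8}\le C_0k\,\mathbb E\Big[\Big(\frac{12K}R+\frac{144K^2}{R^2}\Big)\mathbf 1_{E_R}\Big].\tag{13}$$

Suppose that $R\le r_k(x)<2R$. The open ball of radius $R$ around $x$ has mass at most $e^{-k}$. For $x'$ outside this ball, $\langle\Phi(x/R),\Phi(x'/R)\rangle^2\le e^{-1}$. The distance from $\Theta(x)$ to the line spanned by $\Phi(x'/R)$ then gives

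$$|\Theta(x)-\Theta(x')|^2\ge16k(1-e^{-1})\ge8k.$$

For such $x$, the inner average in (13) is at most $2e^{-k}$, so its negative logarithm is at least $k/4$. For all other $x$, that negative logarithm is nonnegative. Therefore

$$R^2\,\mathbb P(R\le r<2R)\le4C_0\,\mathbb E\big[(12KR+144K^2)\mathbf 1_{E_R}\big].$$

*Summing the scales:* Sum over $R\in2^{\mathbb Z}$. At most three of the events $E_R$ occur at once, and $R<2r$ on each. Thus

$$\mathbb Er^2\le48C_0\,\mathbb E[24Kr+144K^2].$$

The left side is finite because $r\le r_k(0)+|X|$. Young's inequality absorbs the mixed term and gives $\mathbb Er^2\le C\,\mathbb EK^2$. ∎

### A.4 Proof of Theorem 3.5

Fix $1\le k\le m$. Put $p=m/20\ge2$, $r=r_k(x)$ and $\ell(x')=|Ax'-y|^{-2p}$. Given $(A,y)$, the law of $\hat X$ is proportional to $\ell\,d\mu$. We can write

$$Ax'-y=\tilde A\,u(x'),\qquad u(x')=(x'-x,\,-\tau\sqrt m),$$

where $\tilde A=(A,\xi/\sqrt m)$ has independent $\mathcal N(0,1/m)$ entries.

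*Two Gaussian moments:* For a standard Gaussian vector $W$ in $\mathbb R^m$, any $w\in\mathbb R^m$ and any $b\in\mathbb R$,

$$\big(\mathbb E|W|^{-2p}\big)^{1/p}\le\frac1{m-2p},\qquad \big(\mathbb E|w+bW|^{2p}\big)^{1/p}\le|w|^2+b^2(m+2p).\tag{14}$$

The first expectation equals $2^{-p}\Gamma(m/2-p)/\Gamma(m/2)$, and log-convexity gives $\Gamma(a+p)\ge a^p\Gamma(a)$. For the second, let $F(t)=\mathbb E|w+\sqrt tW|^{2p}$. The heat equation and Hölder's inequality give $F'\le p(m+2p-2)F^{1-1/p}$, which integrates to the claim.

Since $|u(x')|\ge\tau\sqrt m$, the first bound shows that $\mathbb E\int\ell\,d\mu<\infty$. Hence (8) is almost surely well defined.

*Comparing a far point with a near point:* Let $|x'-x|=t\ge3r$ and $|x''-x|=r'\le r$. Decompose orthogonally $u(x'')=a\,u(x')+u^\perp$, and set

$$b=\frac{|u^\perp|}{|u(x')|},\qquad \theta=a^2+b^2=\frac{r'^2+m\tau^2}{t^2+m\tau^2}\in(0,1].$$

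We have $|u^\perp|^2\le|x''-x'|^2\le(t+r')^2\le2(t^2-r'^2)$. Consequently,

$$b^2\le\min\{\theta,\,2(1-\theta)\}\le3\theta(1-\theta).$$

The ratio $\ell(x')/\ell(x'')$ has the law of $(|aW+bW'|^2/|W|^2)^p$, for independent standard Gaussian vectors $W$ and $W'$. Apply the second bound in (14) conditionally on $W$. Then apply Minkowski's inequality and the first bound:

$$\Big(\mathbb E\frac{\ell(x')}{\ell(x'')}\Big)^{1/p}\le a^2+\frac{m+2p}{m-2p}\,b^2=\theta+\frac29b^2\le\theta\Big(1+\frac23(1-\theta)\Big)\le\Big(1+\frac{\theta^{-1}-1}3\Big)^{-1}.$$

The last step uses $1+v\le1/(1-v)$ with $v=\frac23(1-\theta)$. Define

$$Q(x')=\frac{|x'-x|^2-r^2}{3(r^2+m\tau^2)}\,\mathbf 1\{|x'-x|\ge3r\}.$$

Since $r'\le r$, we obtain $\mathbb E[\ell(x')/\ell(x'')]\le(1+Q(x'))^{-p}$ for these pairs of points.

*Posterior tails:* Let $\mu_B$ be $\mu$ conditioned on $\bar B(x,r)$. Jensen's inequality gives $(\int\ell\,d\mu)^{-1}\le e^k\int\ell^{-1}d\mu_B$. For $v>0$, it follows that

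$$\mathbb P\big(Q(\hat X)\ge v\big)\le e^k\int_{\{Q\ge v\}}\int\mathbb E\frac{\ell(x')}{\ell(x'')}\,\mu_B(dx'')\,\mu(dx')\le e^k(1+v)^{-p}.$$

Integrate the minimum of this bound and 1. Since $k/p\le20$ and $p\ge2$,

$$\mathbb EQ(\hat X)\le e^{k/p}-1+\frac{e^{k/p}}{p-1}\le\frac{Ck}m.$$

The theorem follows from $|\hat X-x|^2\le9r^2+3(r^2+m\tau^2)Q(\hat X)$. ∎

### A.5 A rank-one map that fills a cube

**Lemma A.2.** For each integer $D\ge1$, there are $d\le CD\log(2D)$ and maps $T,V:\mathbb R^d\to\mathbb R^D$ such that:

1. $T$ is bounded and 1-Lipschitz, and $\nabla T$ has rank at most one almost everywhere;
2. $V(Z)$ is uniform on $[0,1/(100D)]^D$;
3. $\mathbb P(T(Z)=V(Z))\ge3/4$.

*Proof.* Put $a_l=2^{-l}/(100\sqrt D)$ for $l\ge1$. We first construct labels $b_l(z)\in\{0,1\}^D$ that are independent and uniform under $\gamma$. Each comes with a 1-Lipschitz margin $\delta_l\ge0$ such that $b_l$ is locally constant on $\{\delta_l>0\}$, and

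$$\sum_l\mathbb P\big(\delta_l(Z)<2a_l\big)\le\tfrac14.\tag{15}$$

*Early labels:* There is a binary linear code of dimension $D$, length $6D$ and relative distance at least $1/4$. Indeed, Hoeffding's inequality shows that a random generator matrix fails with probability at most $2^De^{-6D/8}<1$. Replace bits by signs and normalize. This gives unit vectors $c_b\in\mathbb R^{6D}$, indexed by $b\in\{0,1\}^D$, with $\langle c_b,c_{b'}\rangle\le1/2$ for $b\ne b'$.

Let $L=\lceil\frac12\log_2D\rceil+2$. For each $l\le L$, take a new block $\zeta$ of $6D$ latent coordinates. Let $b_l$ maximize $\langle c_b,\zeta\rangle$, and let $\delta_l$ be half the gap between the two largest values. Flipping signs according to a codeword preserves $\gamma$ and translates the label, so $b_l$ is uniform.

Let $0<t\le1$. If $\zeta-tc_b$ has label $b$, then $\zeta$ has label $b$ with gap at least $t/2$. These events are disjoint as $b$ varies. A Gaussian change of variables therefore gives

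$$\mathbb P(\text{gap}\ge t/2)\ge\mathbb E\exp\Big(-t\max_b\langle c_b,\zeta\rangle-\frac{t^2}2\Big)\ge1-t\sqrt{2D\log2}-\frac{t^2}2\ge1-2t\sqrt D.$$

Taking $t=8a_l$ shows that the early labels contribute at most $16/100$ to (15).

*Later labels:* Take two further blocks of $D$ coordinates, and apply the standard normal distribution function $F$ to each coordinate. For $i\ge1$, let $b_{L+2i-1}$ and $b_{L+2i}$ be the vectors of $i$th binary digits of these two blocks. For either label, let $\delta_l$ be the minimum of $\operatorname{dist}(F(z_j),2^{-i}\mathbb Z)$ over its block.

Then $\mathbb P(\delta_l<2a_l)\le4a_l2^iD$. These terms sum to $\frac{12}{100}\sqrt D\,2^{-L}\le\frac3{100}$, which proves (15). In total we have used $d=6DL+2D$ coordinates.

*Activating one label at a time:* Define $u_1=\delta_1$ and $u_{l+1}=\min\{\delta_{l+1},(u_l-a_l)_+\}$. These functions are nonnegative and 1-Lipschitz. Set

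$$V=\sum_la_l\frac{b_l}{\sqrt D},\qquad T=\sum_lT_l,\qquad T_l=\min\{u_l,a_l\}\frac{b_l}{\sqrt D}.$$

Property 2 follows from the binary expansion. If $\delta_l\ge2a_l$ for all $l$, induction gives $u_l\ge2a_l$ for all $l$, and then $T=V$. Thus (15) gives property 3.

Along any segment, either $b_l$ is constant or $u_l$ vanishes somewhere. In both cases $T_l$ satisfies the 1-Lipschitz bound between the endpoints. Almost everywhere, $\nabla T_l$ has rank at most one and vanishes outside $\{0<u_l<a_l\}$. These sets are disjoint, because $u_l\le a_l$ forces all later $u_{l'}$ to vanish.

Hence at almost every point at most one $\nabla T_l$ is nonzero. The series for $T$ converges uniformly, and its gradients converge boundedly almost everywhere. Therefore $\nabla T=\sum_l\nabla T_l$, which gives property 1. ∎

### A.6 Proof of Theorem 3.7 and details on Remark 3.9

It suffices to show

$$\text{(i) }\ \mathcal M\ge cK_m(s)^2,\qquad \text{(ii) }\ \mathcal M\ge c\min\{K_k(s)^2,k\tau^2\}\quad\text{for }1\le k\le m,\ \tau>0.$$

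Indeed, if $K_m^2\ge m\tau^2$, then $\mathcal E\le2K_m^2$ and (i) applies. Otherwise, let $k\ge1$ be the first index with $K_k^2<k\tau^2$. If $k=1$, then $\mathcal E\le K_1^2$ and (ii) applies. If $k\ge2$, then $\mathcal E\le2k\tau^2\le4(k-1)\tau^2$, and (ii) applies at $k-1$.

We prove (i) and (ii) separately for the two summands of $K_k^2$.

*The tail summand:* Take the linear generator $\operatorname{diag}(s)$, whose output has covariance $\Sigma=\operatorname{diag}(s_j^2)$. The posterior covariance is positive semidefinite and differs from $\Sigma$ by a matrix of rank at most $m$. By interlacing, its trace is at least $\sum_{j>m}s_j^2$.

For $\tau>0$, convexity of $M\mapsto\operatorname{tr}M^{-1}$ and the identity $\mathbb EA^\top A=I$ give

$$\mathcal R=\mathbb E\operatorname{tr}\big(\Sigma^{-1}+\tau^{-2}A^\top A\big)^{-1}\ge\frac12\sum_j\min\{s_j^2,\tau^2\}\ge\frac12\min\Big\{\sum_{j>k}s_j^2,\ k\tau^2\Big\}.$$

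The last step follows by distinguishing $s_k\le\tau$ from $s_k>\tau$.

*A generator for the head summand:* Let $S=\sum_{j\le k}s_j$ and $D_j=\lfloor5ks_j/S\rfloor$ for $j\le k$. Then $4k\le\sum_jD_j\le5k$. For (i), take $k=m$ and $\epsilon=S/(1000m)$. For (ii), take $\epsilon=\min\{S/(1000k),\tau\}$.

For each $j$ with $D_j\ge1$, apply Lemma A.2 on a separate latent block, and multiply its maps by $100D_j\epsilon\le s_j/2$. Let $G$ concatenate the rescaled maps $T$. Its Jacobian is block diagonal with blocks of rank at most one, so $\sigma_j(\nabla G)\le s_j/2$. Its latent dimension satisfies $d\le Cm\log(2m)$.

Call a block good if $T=V$ on it. By Markov's inequality, with probability at least $1/2$ the good blocks have total output dimension $D\ge2k$. Reveal to the estimator which blocks are good, together with the outputs of the others. This cannot increase the Bayes risk.

Condition on this information, with $D\ge2k$. The remaining signal $W$ lies in $[0,\epsilon]^D$. By independence of the blocks, its density is at most $(4/3)^D\epsilon^{-D}$. The observation is equivalent to $A'W+\tau\xi$, where $A'$ is an $m\times D$ submatrix of $A$.

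*Comparison with a Gaussian signal:* Let $\Gamma$ be the Gaussian law with covariance $\epsilon^2I_D$, centered at the center of the cube. The density of $W$ relative to $\Gamma$ is at most

$$\big(\tfrac43\sqrt{2\pi}\,e^{1/8}\big)^D\le4^D.$$

Under the prior $\Gamma$, the posterior given $(A',y)$ is Gaussian. We claim that its covariance has at least $D'=\lceil D/2\rceil$ eigenvalues of size at least $\epsilon^2/9$.

- In case (i), this always holds, because $\operatorname{rank}A'\le m\le D/2$.
- In case (ii), it holds whenever $\|A'\|_F^2\le4D$, an event of probability at least $3/4$. Then at most $D/2$ eigenvalues of $A'^\top A'$ exceed 8, and $(\epsilon^{-2}+8\tau^{-2})^{-1}\ge\epsilon^2/9$.

Fix such an $A'$, and let $\delta=1/(64\sqrt e)$. Under $\Gamma$, Anderson's inequality and the Chernoff bound show that every estimator $\hat W$ satisfies

$$\mathbb P_\Gamma\Big(|\hat W-W|^2\le\frac{\delta^2D'\epsilon^2}9\Big)\le\mathbb P\big(\chi^2_{D'}\le\delta^2D'\big)\le(\sqrt e\,\delta)^{D'}\le8^{-D}.$$

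Under the true law of $W$, this probability is at most $4^D8^{-D}\le1/2$. Therefore $\mathcal R(G)\ge ck\epsilon^2$. This is at least $cS^2/m$ in case (i), and at least $c\min\{S^2/k,k\tau^2\}$ in case (ii).

*Making the generator invertible:* Choose $C_1$ so that $n-d\ge5m$, and pad the output of $G$ with zeros to dimension $n-d$. For $0<\kappa\le\min\{1,s_n/2\}$, define

$$G_\kappa(z',z)=\big(G(z)+\kappa z',\ \kappa^2z\big),\qquad (z',z)\in\mathbb R^{n-d}\times\mathbb R^d.$$

This is a bi-Lipschitz bijection. Its Jacobian is within $\kappa$, in operator norm, of the Jacobian of $(G(z),0)$. Hence $G_\kappa\in\mathcal G_n(s)$.

Write $A=(A_1,A_2)$. The observation is

$$y=A_1G(Z)+\tau\xi+\kappa A_1Z'+\kappa^2A_2Z.$$

The matrix $A_1$ has rank $m$ almost surely. Given $(A,Z)$, the vector $y$ is Gaussian with covariance at least $\kappa^2A_1A_1^\top$. Deleting its last term changes its conditional law in total variation by at most

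$$\min\big\{1,\ \kappa\,|(A_1A_1^\top)^{-1/2}A_2Z|\big\}.$$

By dominated convergence, the change in the joint law of $(A,Z,y)$ tends to zero with $\kappa$. After the deletion, the observation is a randomization of $A_1G(Z)+\tau\xi$, so estimating $G(Z)$ from it has risk at least $\mathcal R(G)$.

Since $G$ is bounded, we may restrict estimators of $G(Z)$ to a fixed ball. The loss is then bounded, so the total variation estimate applies uniformly over estimators. Finally, the first block of $G_\kappa$ is within $\kappa\sqrt n$ of $G(Z)$ in $L^2$. It follows that

$$\liminf_{\kappa\to0}\mathcal R(G_\kappa)\ge\mathcal R(G).$$

This proves (i) and (ii), and hence the theorem. ∎

*Adaptive measurements and zero singular values:* Before the invertibility step, the proof of (i) does not require every $s_j$ to be positive. It uses only one property of the measurements: under a Gaussian prior, the posterior is Gaussian, with covariance reduced by a matrix of rank at most $m$. The same is true for $m$ adaptively chosen linear measurements, by induction, because each measurement vector is fixed given the earlier outcomes. This proves Remark 3.9.
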